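# How many gradient directions does a rotationally invariant Diffusion Tensor Imaging experiment need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical designs of order four give a Diffusion Tensor Imaging (DTI) experiment isotropic Fisher information when the true tensor is isotropic. For an anisotropic tensor the information depends on the orientation of the tissue in the scanner. We determine, up to absolute constant factors, the least number of directions on one $b$-value shell that keeps this dependence below a relative tolerance $\varepsilon\le1/2$. The tolerance must hold at all signal to noise ratios and for all tensors whose extreme eigenvalues satisfy $b(\gamma_1-\gamma_3)\le a$, where $a\ge1$. With $L=\log(1/\varepsilon)$, the number is $aL+L^2/\log^2(2+L/a)$ under Gaussian noise and $aL^2\min(a,L)$ under Rician noise. Well separated spherical designs attain both orders. For small $\varepsilon$, the same orders are necessary and sufficient for D-efficiency $1-\varepsilon$. Prolate tensors need only order $\sqrt a$ directions at fixed tolerance, both for mean square invariance and for efficiency at every orientation. Finally, for a fixed number of directions and a prolate tensor of growing anisotropy, the mean square optimal tables accumulate at minimizers of an explicit Coulomb type energy.

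## 1. INTRODUCTION

A DTI gradient table is chosen once and then used in every voxel, whatever the direction of the fibers. Ideally the precision of the estimated tensor should not depend on that direction. This requirement has guided DTI design since [2, 3, 12].

Gasbarra, Pajevic and Basser [9] treated an isotropic true tensor. They showed that spherical $t$-designs with $t\ge4$ have isotropic Fisher information of maximal determinant, so that six directions suffice. For anisotropic tensors the guidance has been mainly numerical. The simulations of Jones [11] led to the recommendation of 20 to 30 directions. Recent work uses spherical designs for truncated cumulant expansions [7], or optimizes orientation sets for the rotationally averaged signal [13]. We are not aware of matching upper and lower bounds for the number of directions.

We prove such bounds for single shell experiments, with arbitrary directions and arbitrary allocation of measurements. They hold uniformly in the anisotropy and in the tolerance.

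Section 2 reduces the problem to spherical harmonics, and Section 3 studies the Rician weight at complex arguments. Section 4 states the main results. Section 5 derives an electrostatic energy from the Fisher information. The main theorems are proved in the Appendix.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

### 1.1. FISHER INFORMATION OF A GRADIENT TABLE

A *table with $N$ directions* is a probability measure $\pi=\sum_{i=1}^N\pi_i\delta_{u_i}$ on the unit sphere $\mathcal S^2$. The uniform probability on $\mathcal S^2$ is $\sigma$. The signal in direction $u$ is $\rho\exp(-b\,u^\top Du)$ and the noise level is $\eta$. As in [9], $\rho$ and $\eta$ are held fixed. The Fisher information per measurement is the following quadratic form on symmetric matrices $H$:

$$J_\pi(D)[H]=b^2\int w\big(\rho e^{-b\,u^\top Du}/\eta\big)\,(u^\top Hu)^2\,\pi(du).$$

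For Gaussian noise, $w(z)=z^2$. For Rician noise [9, 10],

$$w(z)=z^{-2}e^{-z^2/2}\int_0^\infty x^3e^{-x^2/(2z^2)}\frac{I_1(x)^2}{I_0(x)}\,dx-z^4. \tag{1.1}$$

Let $D=\operatorname{diag}(\gamma_1,\gamma_2,\gamma_3)$ with $\gamma_1\ge\gamma_2\ge\gamma_3$, and put

$$\alpha_j=b(\gamma_j-\gamma_3),\qquad q(u)=\alpha_1u_1^2+\alpha_2u_2^2,\qquad z=\rho e^{-b\gamma_3}/\eta .$$

Thus $z$ is the largest signal to noise ratio (SNR) on the shell. Set

$$f=\frac{w(ze^{-q})}{\int w(ze^{-q})\,d\sigma},$$

and let $\chi_1=1,\chi_2,\dots,\chi_6$ be an orthonormal basis of the quadratic forms in $L^2(f\sigma)$.

### 1.2. ORIENTATION DEFECT

Rotate the tissue by $O\in SO(3)$. In the frame of the tissue the information becomes $H\mapsto J_\pi(ODO^\top)[OHO^\top]$. Its Haar average is $J_\sigma(D)$. Relative to this average it has matrix $I+\Delta(O)$, where

$$\Delta_{jk}(O)=\int(f\chi_j\chi_k)(O^\top u)\,(\pi-\sigma)(du).$$

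Rotational invariance means $\Delta\equiv0$. For an isotropic tensor the integrand is a polynomial of degree four, which explains the result of [9].

Fix $a\ge1$ and $0\le a'\le a$. Let $\mathcal D(a,a')$ be the class of tensors with $\alpha_1\le a$ and $\alpha_2\le a'$. The class $\mathcal D(a,a)$ puts no restriction on shape. The class $\mathcal D(a,0)$ consists of the prolate and isotropic tensors, and models single fibers.

With the Frobenius norm and Haar expectation $\mathbb E$, define

$$\varepsilon_2(\pi)=\sup\big(\mathbb E\|\Delta(O)\|^2\big)^{1/2},\qquad \varepsilon_\infty(\pi)=\sup\max_O\|\Delta(O)\|.$$

Both suprema run over $\mathcal D(a,a')$ and over all $z>0$. Our lower bounds hold even for the smaller quantity

$$d(\pi)=\sup\big(\mathbb E\,\Delta_{11}(O)^2\big)^{1/2}.$$

## 2. HARMONIC REPRESENTATION

Write $G_\ell$ for the component of a function $G$ in the spherical harmonics of degree $\ell$. Norms are taken with respect to $\sigma$. Given an orthonormal basis $Y_{\ell m}$, put $s_\ell=\sum_m|\int Y_{\ell m}\,d\pi|^2$. Schur orthogonality gives

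$$\mathbb E\Big|\int G(O^\top u)\,(\pi-\sigma)(du)\Big|^2=\sum_{\ell\ge1}s_\ell\,\frac{\|G_\ell\|_2^2}{2\ell+1}. \tag{2.1}$$

Bondarenko, Radchenko and Viazovska [5] proved that whenever $N\ge Ct^2$, there is a spherical $t$-design on $\mathcal S^2$ with $N$ points at mutual distances at least $c/\sqrt N$. Hence for every $N$ we can fix an equally weighted table $\Upsilon_N$ with this separation and with

$$s_\ell=0\quad\text{for }0<\ell<t_N,\qquad t_N\asymp\sqrt N.$$

For bounded $N$, take any separated set and $t_N=1$.

**Lemma 2.1.**

1. For every table with $N$ directions and every $t\ge6\sqrt N$,
$$\sum_{0<\ell\le t,\ \ell\text{ even}}s_\ell\ge\frac{t^2}{32N}.$$
2. For $\Upsilon_N$ and every polynomial $P$ of degree at most $n$,
$$\int|P|\,d\Upsilon_N\le C(1+n^2/N)\|P\|_1,\qquad \sum_{\ell\le n}s_\ell\le C(1+n^2/N).$$

*Proof.* Let $k$ be the reproducing kernel of the even polynomials of degree at most $2\lfloor t/4\rfloor$. This space has dimension $r\ge t^2/16$. The kernel $k^2/r$ is even and nonnegative, with mean one and degree at most $t$. Its harmonic multipliers are therefore at most one. Keeping only the diagonal terms,

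$$1+\sum_{0<\ell\le t,\ \ell\text{ even}}s_\ell\ \ge\ \sum_{i,j}\pi_i\pi_j\frac{k(u_i,u_j)^2}{r}\ \ge\ \frac rN .$$

This proves part 1.

Polynomials of degree at most $n$ are reproduced by a kernel bounded by $Cn^2(1+n\operatorname{dist}(u,v))^{-3}$ [8]. A cap of radius $r$ contains at most $C(1+Nr^2)$ points of $\Upsilon_N$. Summing the kernel bound gives the first inequality in part 2. Applying it to $|P|^2$ gives the second by duality. ∎

**Remark.** Part 1 is the spherical Cassels–Montgomery lemma [6, 14]. Its combination with averaging over rotations follows Beck's method in discrepancy theory [4].

We use the coordinates

$$u=\big(x,\ \sqrt{1-x^2}\sin\phi,\ \sqrt{1-x^2}\cos\phi\big),\qquad Y_{\ell m}=\Theta_{\ell m}(x)e^{im\phi}.$$

**Lemma 2.2.** Let $\ell\ge2$, $|m|\le\ell/2$ and $|x|\le1/2$. Then $|\Theta_{\ell m}(x)|\le C$. If $\ell$ and $m$ are even, then $|\Theta_{\ell m}(0)|\ge c$ and

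$$|\Theta_{\ell m}(x)-\Theta_{\ell m}(0)\cos\omega x|\le C\ell|x|^3,\qquad\omega^2=\ell(\ell+1)-m^2.$$

*Proof.* Take $m\ge0$ and put $\upsilon_k=4^{-k}\binom{2k}k\asymp(k+1)^{-1/2}$. We use the classical values at zero [15, Ch. 14].

- If $\ell+m$ is even, then $\Theta_{\ell m}'(0)=0$ and $\Theta_{\ell m}(0)^2=(2\ell+1)\upsilon_{(\ell+m)/2}\upsilon_{(\ell-m)/2}$.
- If $\ell+m$ is odd, then $\Theta_{\ell m}(0)=0$ and $\Theta_{\ell m}'(0)^2=(\ell-m)(\ell+m+1)\Theta_{\ell,m+1}(0)^2$.

With $x=\tanh s$, Legendre's equation reads $\Theta_{ss}+V\Theta=0$, where $V=\omega^2-\ell(\ell+1)x^2\asymp\ell^2$. The energy $\Theta_s^2+V\Theta^2$ is nonincreasing in $|s|$ and is initially at most $C\ell^2$. This bounds $\Theta$. The last assertion follows from variation of constants and $|s-x|\le C|x|^3$. ∎

## 3. THE RICIAN WEIGHT IN THE COMPLEX DOMAIN

**Lemma 3.1.** The Rician weight satisfies $w(z)\asymp z^4/(1+z^2)$ for $z>0$. It extends holomorphically to $|\arg z|\le\pi/8$, where $|w(z)|\le Cw(|z|)$.

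*Proof.* Put $r=I_1/I_0$. In the sector $|\arg x|\le\pi/4$, the standard Bessel expansions [15, Ch. 10] give

$$|r(x)|\le C|x|,\qquad|r(x)-1|\le C/|x|,\qquad|e^{-x}I_0(x)|\le C|x|^{-1/2}.$$

The weight is the mean of the squared score $(xr(x)-z^2)^2$ under the density $xz^{-2}e^{-x^2/(2z^2)-z^2/2}I_0(x)$. The substitutions $x=zy$ and $x=z^2t$ give

$$\begin{aligned}
w(z)&=z^4\int_0^\infty\big(y\,r(zy)/z-1\big)^2\,y\,e^{-(y^2+z^2)/2}I_0(zy)\,dy\\
&=z^6\int_0^\infty\big(t\,r(z^2t)-1\big)^2\,t\,e^{-z^2(t-1)^2/2}e^{-z^2t}I_0(z^2t)\,dt .
\end{aligned}$$

Both expressions are holomorphic in the stated sector. The first is $O(|z|^4)$ for $|z|\le1$. For $|z|\ge1$ the second is bounded by

$$C|z|^5\int_0^\infty\big(|t-1|+|z|^{-2}\big)^2t^{1/2}e^{-c|z|^2(t-1)^2}\,dt\le C|z|^2.$$

On the positive axis $w>0$. Dominated convergence gives $w(z)/z^4\to1$ at zero and $w(z)/z^2\to1$ at infinity. ∎

Consequently the Mellin transform

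$$M(\zeta)=\int_0^\infty w(z)z^{-\zeta-1}\,dz$$

decays exponentially on the line $\operatorname{Re}\zeta=3$. For the lower bounds we need to exclude faster decay at every scale. The obstruction is the first zero of the Bessel function $J_0$.

**Lemma 3.2.** For every $T\ge1$ there is $\tau\in[T,CT]$ with $|M(3+i\tau)|\ge e^{-CT}$.

*Proof.* Let $h(s)=e^{-3s}w(e^s)$, so that $\hat h(\tau)=M(3+i\tau)$. By Lemma 3.1, $|\hat h(\tau)|\le Ce^{-\pi|\tau|/8}$.

*Continuation.* Let $j_k$ be the positive zeros of $J_0$ and put $\lambda_k=j_k^2/2$. Substitute $v=x^2/2$ in (1.1) and use $r(x)=\sum_k2x/(x^2+j_k^2)$. This gives

$$w(z)=z^{-2}e^{-z^2/2}G(z^{-2})-z^4,\qquad G(p)=\int_0^\infty e^{-pv}B(v)\sum_k\frac{dv}{v+\lambda_k}.$$

Here $B(v)=x^3I_1(x)$ is entire in $v$, and $|B(v)|\le C|v|^2e^{C\sqrt{|v|}}$.

Rotate the ray of integration to $\arg v=-\frac23\arg p$. This continues $G$ to $|\arg p|\le5\pi/4$, with $|G(p)|\le C|p|^{-3}$ for $|p|\ge e^{-2}$. Thus $h$ is holomorphic and bounded on

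$$\operatorname{Re}s\le1,\qquad|\operatorname{Im}s|\le5\pi/8.$$

For real $s\le0$, put $p=e^{-2s}$. The rays defining $G(pe^{\pm i\pi})$ enclose the poles $-\lambda_k$. Taking residues term by term,

$$g(s):=h(s+i\pi/2)+h(s-i\pi/2)=2\pi p^{5/2}e^{1/(2p)}\sum_kj_k^3J_1(j_k)e^{-\lambda_kp}.$$

Since $2<\lambda_1<3$ and $J_1(j_1)\ne0$, there is $p_0\ge1$ such that

$$e^{-3p}\le|g(s)|\le e^{-2p}\qquad(p\ge p_0). \tag{3.1}$$

*Excluding a spectral gap.* It suffices to treat $T\ge p_0$. Suppose that $|\hat h|\le e^{-KT}$ on $[T,KT]$, where $K$ is large. Since $h$ is real, the same holds on $[-KT,-T]$. Write $h=h_1+h_2$, where $h_1$ contains the frequencies in $[-T,T]$. Then

$$|h_1(s)|\le Ce^{T|\operatorname{Im}s|}\ \text{ on }\mathbb C,\qquad|h_2|\le Ce^{-KT/4}\ \text{ on }\mathbb R.$$

Also $|h_2|\le Ce^{2T}$ on the half strip above. The two-constants theorem on rectangles of width two gives $|h_2(s\pm i\pi/2)|\le Ce^{2T-cKT}$ for $s\le0$. Hence the entire function $U(s)=h_1(s+i\pi/2)+h_1(s-i\pi/2)$ satisfies

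$$|U(s)-g(s)|\le\tfrac12e^{-\kappa T}\quad(s\le0),\qquad\kappa=cK/2.$$

Let $s_0=-\frac12\log T$. By (3.1), $|U(s_0)|\ge\frac12e^{-3T}$, whereas $|U(s)|\le e^{-\kappa T}$ for $s\le s_0-\frac12\log\kappa$.

Slit the disc $|s-s_0|<\log\kappa$ along this half line. By scaling, the harmonic measure of the slit at $s_0$ is an absolute constant $\omega_0>0$. On the disc, $|U|\le Ce^{(2+\log\kappa)T}$. The two-constants theorem now yields

$$-3T\le C+(2+\log\kappa)T-\omega_0\kappa T .$$

This fails for all $T\ge1$ once $K$ is a sufficiently large absolute constant. ∎

## 4. THE NUMBER OF GRADIENT DIRECTIONS

### 4.1. Sharp bounds for the defect

Put

$$A=\sqrt{a(1+a')},\qquad
\psi(t)=\begin{cases}t\log(1+t/a)&\text{for Gaussian noise},\\ (t^2/a)^{1/3}+t/a&\text{for Rician noise}.\end{cases}$$

In both cases

$$\log2\le\psi(\sqrt a)\le2,\qquad\lambda^{2/3}\psi(t)\le\psi(\lambda t)\le\lambda^2\psi(t)\quad(\lambda\ge1). \tag{4.1}$$

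**Theorem 4.1.** Let $a\ge1$, $0\le a'\le a$ and $N\ge1$. The following hold under either noise model.

1. Every table with $N$ directions satisfies
$$\varepsilon_2(\pi)^2\ge d(\pi)^2\ge c\,\frac AN\,e^{-C\psi(\sqrt N)}.$$
If $N\le ca$, then $\mathbb E\Delta_{11}^2\ge cA/N$ already for the single tensor with $(\alpha_1,\alpha_2)=(a,a')$, at each SNR.
2. The spherical design $\Upsilon_N$ satisfies
$$\varepsilon_2(\Upsilon_N)^2\le C\,\frac AN\,e^{-c\psi(\sqrt N)}.$$
If $N\ge a$, then also $\varepsilon_\infty(\Upsilon_N)\le Ce^{-c\psi(\sqrt N)}$.

**Remark.** The table $\Upsilon_N$ depends neither on the class of tensors nor on the noise model. There is a transition at $N\asymp a$. Below it no table improves on the order $1/N$ of independent random sampling. Above it the defect decreases faster than any power of $N$, but it never vanishes.

Define

$$\mathcal N_a(L)=\begin{cases}aL+L^2/\log^2(2+L/a)&\text{for Gaussian noise},\\ aL^2\min(a,L)&\text{for Rician noise}.\end{cases}$$

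**Corollary 4.2.** Let $0<\varepsilon\le1/2$.

1. On $\mathcal D(a,a)$, the least number of directions giving $\varepsilon_\infty\le\varepsilon$ is $\asymp\mathcal N_a(\log(1/\varepsilon))$. The same holds for $\varepsilon_2$.
2. On $\mathcal D(a,a')$, the least number giving $\varepsilon_2\le\varepsilon$ is
$$\asymp\begin{cases}A/\varepsilon^2&\text{if }\varepsilon^2\ge A/a,\\ \mathcal N_a\big(1+\log\frac A{a\varepsilon^2}\big)&\text{if }\varepsilon^2<A/a.\end{cases}$$

The designs $\Upsilon_N$ attain these orders. The lower bounds also hold for $d$.

*Proof.* For $L\ge\log2$, the solution of $\psi(t)=L$ satisfies $t^2\asymp\mathcal N_a(L)$, and $ca\le\mathcal N_a(L)\le CaL^3$.

By (4.1), the two mean square bounds of Theorem 4.1 are $\asymp A/N$ when $N\le a$. When $N\ge a$, they lie between $c(A/a)e^{-C\psi(\sqrt N)}$ and $C(A/a)e^{-c\psi(\sqrt N)}$. Solving for $N$ with (4.1) gives part 2.

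For $a'=a$ we have $1\le A/a\le\sqrt2$. Part 1 follows from part 2 and the bound on $\varepsilon_\infty(\Upsilon_N)$. ∎

In particular, single fibers need $\asymp\sqrt a/\varepsilon^2$ directions in mean square as long as $\varepsilon\ge a^{-1/4}$.

### 4.2. D-efficiency

The D-efficiency of a table at orientation $O$ is

$$\operatorname{eff}(O)=\det(I+\Delta(O))^{1/6}.$$

Since $\mathbb E\Delta=0$ and $\log\det$ is concave, the geometric mean of $\operatorname{eff}$ over $O$ is at most one. Thus, when the orientation is unknown, $\sigma$ is Bayesian and maximin D-optimal on the shell. The next theorem gives the cost of approaching it with a finite table.

**Theorem 4.3.** Let $a\ge1$, under either noise model. There is an absolute constant $\varepsilon_0>0$ for which the following hold.

1. Let $0<\varepsilon\le\varepsilon_0$. The least number of directions giving $\operatorname{eff}\ge1-\varepsilon$ on $\mathcal D(a,a)$, at every SNR and orientation, is $\asymp\mathcal N_a(\log(1/\varepsilon))$. The order is the same if only the geometric mean over orientations must be at least $1-\varepsilon$.
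2. Let $0<\varepsilon\le1/2$. The least number giving $\operatorname{eff}\ge1-\varepsilon$ on $\mathcal D(a,0)$, at every SNR and orientation, lies between $c\sqrt a$ and $C_\varepsilon\sqrt a$. Here $C_\varepsilon$ depends only on $\varepsilon$.

**Remark.** For an isotropic tensor, efficiency one is attained with six directions [9]. The tables constructed for part 2 consist of equally spaced points on a number of great circles that does not depend on $a$.

## 5. ELECTROSTATIC REPULSION AS A HIGH ANISOTROPY LIMIT

Jones, Horsfield and Simmons [12] proposed choosing directions by minimizing the Coulomb energy of antipodal charges. The Fisher information leads to a different potential with the same singularities.

**Theorem 5.1.** Fix $N\ge2$, $z>0$ and either noise model. For the prolate tensor with $(\alpha_1,\alpha_2)=(\alpha,0)$, let $\pi^\alpha$ minimize $\mathbb E\|\Delta\|^2$ among tables with $N$ directions. As $\alpha\to\infty$, every limit point of $\pi^\alpha$ has equal weights and minimizes

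$$\sum_{i<j}V(\theta_{ij}),\qquad V(\theta)=\frac4\pi\,\frac{8\cos^4\theta-2\cos^2\theta+1}{\sin\theta},$$

where $\theta_{ij}$ is the angle between $u_i$ and $u_j$.

*Proof.* Put $k(u,v)=\sum_j\chi_j(u)\chi_j(v)$. Then

$$\mathbb E\|\Delta\|^2=\sum_{i,j}\pi_i\pi_jK_\alpha(\theta_{ij})-6,\qquad K_\alpha(\theta)=\mathbb E\big[f(u)f(v)k(u,v)^2\big]\ge0,$$

where $(u,v)$ is a uniformly rotated pair at angle $\theta$. Let $x,x'$ be the first coordinates of $u,v$.

Under $f\sigma$, the variable $X=\sqrt\alpha\,x$ converges, with all moments, to the law proportional to $w(ze^{-X^2})\,dX$. Let $H_1,H_2$ be the orthonormal polynomials of degrees one and two of this law. An orthogonal basis of the quadratic forms is

$$1,\qquad x^2-\textstyle\int x^2f\,d\sigma,\qquad x\sqrt{1-x^2}\,e^{\pm i\phi},\qquad(1-x^2)e^{\pm2i\phi}.$$

Normalizing it shows that, locally uniformly in $X,X'$ and with a polynomial bound,

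$$k(u,v)\to4\cos^2\theta-1+2\cos\theta\,H_1(X)H_1(X')+H_2(X)H_2(X'). \tag{5.1}$$

The pair $(x,x')$ has density $(2\pi)^{-1}(\sin^2\theta-x^2-x'^2+2xx'\cos\theta)^{-1/2}$ on its support. Outside $|x|,|x'|\le\alpha^{-1/4}$, the integrand of $K_\alpha$ tends to zero uniformly. Hence, locally uniformly on $(0,\pi)$,

$$K_\alpha(\theta)\to\frac2{\pi\sin\theta}\Big[(4\cos^2\theta-1)^2+4\cos^2\theta+1\Big]=V(\theta).$$

For small $\theta$, write $x'=x\cos\theta+\sqrt{1-x^2}\sin\theta\cos\omega$ with $\omega$ uniform. By (5.1), $k\ge1$ when $\alpha$ is large and $|X|,|X'|$ are smaller than a suitable constant. This event has probability at least a constant times $\alpha^{-1/2}\min\{1,(\sqrt\alpha\,\theta)^{-1}\}$. Therefore

$$K_\alpha(\theta)=K_\alpha(\pi-\theta)\ge c_z\min(\sqrt\alpha,1/\theta). \tag{5.2}$$

Compare $\pi^\alpha$ with an equally weighted minimizer of the $V$-energy. This gives

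$$K_\alpha(0)\Big(\sum_i(\pi_i^\alpha)^2-\frac1N\Big)+\sum_{i\ne j}\pi_i^\alpha\pi_j^\alpha K_\alpha(\theta_{ij}^\alpha)\le\frac1{N^2}\min\sum_{i\ne j}V(\theta_{ij})+o(1).$$

Both terms on the left are nonnegative. By (5.2), the weights tend to $1/N$ and the axes stay apart. Passing to the limit proves the theorem. ∎

## 6. CONCLUSION

Spherical designs were proposed for DTI in [9] on the strength of an identity at isotropic tensors. We have shown that well separated designs use the optimal number of directions, up to an absolute factor, for every anisotropy bound $a\ge1$ and every tolerance $\varepsilon\le1/2$. This holds in mean square on each class $\mathcal D(a,a')$, and at the worst orientation on $\mathcal D(a,a)$. At fixed mean square tolerance, the count grows like $b$ for general tensors and like $\sqrt b$ for single fibers.

Information adds over shells, so the worst orientation guarantee extends, in the order of quadratic forms, to protocols with one design on each shell. Our lower bounds concern one shell. The additional Rician cost at high accuracy is proved for tables that must work at every SNR. The constants have not been optimized, and the results do not decide between particular sizes such as 20 and 30.

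## 7. APPENDIX

### 7.1. Proof of the upper bounds in Theorem 4.1

Fix a tensor in $\mathcal D(a,a')$, an SNR, and an entry $F=f\chi_j\chi_k$. Put

$$\beta_j=1+\alpha_j,\qquad X(u)=(\sqrt{\beta_1}u_1,\sqrt{\beta_2}u_2),\qquad E=\sqrt{\beta_1\beta_2}\,e^{-|X|^2/2}.$$

Then $q\le|X|^2\le q+1$ and $\|E\|_1\le C$. In both noise models, using Lemma 3.1 in the Rician case,

$$c\sqrt{\beta_1\beta_2}\,e^{-4|X|^2}\le f\le C\sqrt{\beta_1\beta_2}\,e^{-2|X|^2}. \tag{7.1}$$

**Step 1: complex extension.** Expand $\chi_j$ in the basis

$$1,\quad X_1^2,\quad X_2^2,\quad X_1X_2,\quad X_1u_3,\quad X_2u_3 .$$

On the box $|X_1|,|X_2|\le1/2$, $u_3>0$, we have $f\,d\sigma\ge c\,dX$ and $u_3\ge2^{-1/2}$. By parity, the Lebesgue Gram matrix on this box is block diagonal, and its blocks are uniformly positive definite. The coefficients of $\chi_j$ are therefore bounded. It follows that $|\chi_j(v)|\le C(1+|X(v)|^2)$ on the complex sphere $\sum v_i^2=1$.

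Let $u$ be real, write $X=X(u)$, and let $v$ be a point of the complex sphere with $|X(v)-X|\le r$. Then $|q(v)-q(u)|\le2|X|r+r^2$, so

$$|F(v)|\le C\sqrt{\beta_1\beta_2}\,e^{-|X|^2+Cr^2}. \tag{7.2}$$

For Gaussian noise this holds for every $r$. For Rician noise it holds for $r\le1/(10(1+|X|))$, by Lemma 3.1.

**Step 2: derivatives.** Let $R_1,R_2,R_3$ be the infinitesimal rotations about the axes. Then $R_1=\pm\partial_\phi$, and $\Lambda=\sum R_j^2$ is the Laplacian. We claim that for $i\in\{0,1\}$,

$$|R_1^iR_{j_1}\cdots R_{j_k}F|\le C\,\Gamma_k\,\beta_2^{i/2}E, \tag{7.3}$$

where $\Gamma_0=1$ and, for $k\ge1$,

$$\Gamma_k=\begin{cases}\inf_{y>0}(k/y)^ke^{Ca(e^y-1)^2}&\text{for Gaussian noise},\\ \big(Ck\sqrt{a\min(k,a)}\big)^k&\text{for Rician noise}.\end{cases}$$

Apply Cauchy's inequality to $F(e^{\theta_kR_{j_k}}\cdots e^{\theta_1R_{j_1}}e^{\theta_0R_1}u)$ on the polydisc

$$|\theta_0|\le\frac c{\sqrt{\beta_2}(1+|X|)},\qquad|\theta_1|,\dots,|\theta_k|\le\frac yk .$$

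The first rotation fixes $u_1$. We can thus take $r=2c/(1+|X|)+3\sqrt a(e^y-1)$ in (7.2), which proves the Gaussian case. In the Rician case take $y=c/(\sqrt a(1+|X|))$. Since $|X|^2\le2a$, we have $(1+|X|)^ke^{-|X|^2/4}\le(C\min(k,a))^{k/2}$. This proves (7.3).

Next, for every $t>0$ there is an even $k\ge0$ such that

$$t^{-k}\Gamma_k\le Ce^{-c\psi(t)}. \tag{7.4}$$

For Rician noise take the largest even $k\le c\psi(t)$, with $c$ small. Then $t^{-k}\Gamma_k\le e^{-k}$.

For Gaussian noise take $y=c\log(1+t/a)$, with $c\le1/4$ small, and the largest even $k\le ty/e$. The inequality $\sqrt{1+s}\log(1+s)\le s$ gives $a(e^y-1)^2\le cty$, and (7.4) follows.

By (4.1), an additional factor $C^k$ in (7.4) only changes the constants.

**Step 3: a single harmonic degree.** Suppose $|G|\le E$ and $|R_1G|\le\sqrt{\beta_2}E$. We show that

$$\|G_\ell\|_2^2\le C\sqrt{\beta_2}\qquad(\ell\ge2). \tag{7.5}$$

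The general inequality $\|G_\ell\|_2^2\le(2\ell+1)\|G\|_1^2$ settles the case $\ell\le\sqrt{\beta_2}$. For larger $\ell$, apply it to $R_1G$. The modes $|m|>\ell/2$ then contribute at most $C\beta_2/\ell\le C\sqrt{\beta_2}$.

For the remaining modes, split $G$ at $|x|=1/2$. The outer part has $L^2$ norm at most $\beta_1e^{-\beta_1/8}\le C$. For the inner part use Lemma 2.2, Minkowski's inequality and Parseval's identity in $\phi$. Its coefficients have $\ell^2$ norm at most

$$C\int_{-1/2}^{1/2}\|E(x,\cdot)\|_{L^2(d\phi)}\,dx\le C\beta_2^{1/4}.$$

This proves (7.5). Apply it to $\Lambda^{k/2}F/(C3^{k/2}\Gamma_k)$ and use (7.4). We obtain

$$\|F_\ell\|_2^2\le C\sqrt{1+a'}\,e^{-c\psi(\ell)}.$$

The odd components of $F$ vanish.

**Step 4: summation.** Split (2.1) into blocks $n\le\ell<2n$, with $n=2^jt_N$. Lemma 2.1 gives

$$\varepsilon_2(\Upsilon_N)^2\le C\frac{\sqrt{1+a'}}N\sum_nne^{-c\psi(n)}\le C\frac AN\,e^{-c\psi(t_N)/2}.$$

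Here we used $\sum_nne^{-c\psi(n)/2}\le C\sqrt a$, a consequence of (4.1). Since $\psi(t_N)\asymp\psi(\sqrt N)$, this is the mean square bound.

**Step 5: the worst orientation.** Let $\mathcal E_n(G)$ be the $L^1$ distance from $G$ to the polynomials of degree less than $n$. Jackson's inequality [8] states that $\mathcal E_n(G)\le Cn^{-2}\|\Lambda G\|_1$.

Subtracting polynomials from $G$ improves this to $\mathcal E_n(G)\le Cn^{-2}\mathcal E_n(\Lambda G)$, since removing the mean of an approximant to $\Lambda G$ at most doubles its error. Iteration, with (7.3) and (7.4), gives $\mathcal E_n(F)\le Ce^{-c\psi(n)}$.

Let $P^{(j)}$ be a best approximant of degree less than $2^jt_N$. Because $\|P\|_\infty\le C(1+\deg P)^2\|P\|_1$, these polynomials converge uniformly to $F$. Every rotation of $P^{(0)}$ is integrated exactly by $\Upsilon_N$. Applying Lemma 2.1 to the successive differences gives, for $N\ge a$,

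$$\varepsilon_\infty(\Upsilon_N)\le C\sum_{j\ge0}4^je^{-c\psi(2^jt_N)}\le Ce^{-c\psi(\sqrt N)}.\qquad∎$$

### 7.2. Proof of the lower bounds in Theorem 4.1

**Step 1: a single tensor and SNR.** Take $(\alpha_1,\alpha_2)=(a,a')$. For even $\ell\ge2$ and even $|m|\le\ell/2$, Lemma 2.2 and (7.1) give

$$|\langle f,Y_{\ell m}\rangle-\Theta_{\ell m}(0)|\le C\Big(\frac\ell{\sqrt a}+\frac{|m|}{\sqrt{\beta_2}}+e^{-ca}\Big).$$

Suppose $a$ is large and $c_1$ is small. These coefficients are then bounded away from zero for $\ell\le c_1\sqrt a$ and $|m|\le c_1\min(\ell,\sqrt{\beta_2})$. For such $\ell$ it follows that $\|f_\ell\|_2^2/(2\ell+1)\ge c\sqrt{\beta_2/a}$.

If $N\le ca$ with $c$ small, then $a$ is large and Lemma 2.1 applies with $t=c_1\sqrt a$. By (2.1), $\mathbb E\Delta_{11}^2\ge cA/N$.

**Step 2: reduction to exponentials.** For general $N$, put

$$t=6\max(\sqrt N,\sqrt a),\qquad L=\psi(t).$$

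Then $2\le L\le C(1+\psi(\sqrt N))$ and $t\le C\sqrt aL^{3/2}$. It suffices to prove $d(\pi)^2\ge(A/N)e^{-CL}$.

For Gaussian noise put $\zeta=2$ and $\tau=0$. For Rician noise put $\zeta=3+i\tau$, with $\tau$ supplied by Lemma 3.2 for a value of $T$ chosen below. In the latter case

$$\int_0^\infty w(ze^{-q})z^{-\zeta-1}\,dz=M(\zeta)e^{-\zeta q}.$$

By Minkowski's inequality, the root mean square quadrature error of $e^{-\zeta q}$ is at most $d(\pi)M(3)|M(\zeta)|^{-1}\int e^{-3q}\,d\sigma$. Thus in both models, for every tensor in the class,

$$\sum_{\ell\ge1}s_\ell\frac{\|(e^{-\zeta q})_\ell\|_2^2}{2\ell+1}\le\frac{Ce^{C\tau}}{\beta_1\beta_2}\,d(\pi)^2. \tag{7.6}$$

**Step 3: the case $L\le c_0\log a$.** The small absolute constant $c_0$ will be fixed below. In the Rician case take $T=L$. In the Gaussian case the assumption forces $t\le a$, and hence $t^2/a\le2L$. In both cases

$$|\zeta|\le CL,\qquad\frac{t^2}a\operatorname{Re}\frac1\zeta\le CL.$$

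Take $\alpha_1=a$. Take $\alpha_2=a'$ if $a'\ge C_1L^2$, and $\alpha_2=0$ otherwise, where $C_1$ is large. Then $\sqrt{a\beta_2}\ge cA/L$.

We have $q=ax^2+\alpha_2(1-x^2)\sin^2\phi$. On $|x|\le1/2$, dropping the factor $1-x^2$ changes $e^{-\zeta q}$ by at most $C|\zeta|x^2e^{-2ax^2-\alpha_2\sin^2\phi}$. The region $|x|>1/2$ contributes $O(e^{-a/2})$ to each coefficient. For even $\ell\in[2,t]$ and even $|m|\le\ell/2$, Lemma 2.2 therefore gives

$$\langle e^{-\zeta q},Y_{\ell m}\rangle=\frac{\Theta_{\ell m}(0)}2\sqrt{\frac\pi{\zeta a}}\;e^{-\omega^2/(4\zeta a)}\,\nu_m+O\big(L^2a^{-3/2}\beta_2^{-1/2}\big), \tag{7.7}$$

where $\nu_m$ is the $m$th Fourier coefficient of $e^{-\zeta\alpha_2\sin^2\phi}$.

If $\alpha_2=0$, then $\nu_0=1$. Otherwise, replacing $\sin^2\phi$ by $\phi^2$ on $[-\pi/2,\pi/2]$ gives

$$\nu_m=(\pi\zeta\alpha_2)^{-1/2}e^{-m^2/(4\zeta\alpha_2)}+O\big(|\zeta|\alpha_2^{-3/2}\big).$$

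For $C_1$ large, both cases yield $|\nu_m|\ge c(L\beta_2)^{-1/2}$ for even $|m|\le\sqrt{\alpha_2}$.

For these $m$, the main term of (7.7) has modulus at least $e^{-CL}(a\beta_2)^{-1/2}$. Since $a\ge e^{L/c_0}$, we can fix $c_0$ so that the error is less than half of this. There are at least $c\min(\ell,\sqrt{\beta_2})$ admissible values of $m$. Hence, for every even $\ell\in[2,t]$,

$$\frac{\|(e^{-\zeta q})_\ell\|_2^2}{2\ell+1}\ge\frac{e^{-CL}}{a\beta_2}\,\frac{\sqrt{\beta_2}}t .$$

Lemma 2.1 and (7.6) now give $d(\pi)^2\ge e^{-CL}t\sqrt{\beta_2}/N\ge e^{-CL}A/N$.

**Step 4: the case $L>c_0\log a$.** Here $a,t\le e^{CL}$, so it suffices to prove $d(\pi)\ge e^{-CL}$. By Lemma 2.1 there is an even $\ell\in[2,t]$ with $s_\ell\ge1/t$. With $P_\ell$ the Legendre polynomial, put

$$g(\alpha)=\frac12\int_{-1}^1e^{-\zeta\alpha x^2}P_\ell(x)\,dx,\qquad g_*=\max_{0\le\alpha\le a}|g(\alpha)|.$$

We have $|g|\le1$ on $[0,\infty)$. Applying (7.6) to the prolate tensors in the class gives

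$$g_*\le C\sqrt t\,e^{C\tau}d(\pi). \tag{7.8}$$

Let $\xi=x_0+iy$ with $|x_0|\le1/2$ and $y>0$. Suppose that $p=-\zeta\xi^2$ has positive real part. Since $\ell$ is even,

$$\int_0^\infty e^{-p\alpha}g(\alpha)\,d\alpha=-\frac{Q_\ell(\xi)}{\zeta\xi},\qquad Q_\ell(\xi)=\frac12\int_{-1}^1\frac{P_\ell(x)}{\xi-x}\,dx .$$

Orthogonality gives $P_\ell(\xi)Q_\ell(\xi)=\frac12\int P_\ell(x)^2(\xi-x)^{-1}dx$. Its imaginary part shows that

$$|P_\ell(\xi)Q_\ell(\xi)|\ge\frac y{(2\ell+1)(1+|\xi|)^2}.$$

Write $\xi=\cos(\theta-iv)$ with $v>0$. Then $|\cos\theta|\le1/2$ and $\sinh v\le2y/\sqrt3$. Laplace's integral for $P_\ell$ gives $|P_\ell(\xi)|\le e^{\ell v}\le(1+3y)^t$. Splitting the Laplace transform at $\alpha=a$, we obtain

$$g_*+e^{-a\operatorname{Re}p}\ge\frac{\operatorname{Re}p}{|\zeta\xi|}\;\frac{y\,(1+3y)^{-t}}{(2t+1)(1+|\xi|)^2}. \tag{7.9}$$

It remains to choose $\xi$. Let $K\ge2$. The constant $C_2$ below does not depend on $K$.

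*Gaussian noise.* Take $x_0=0$ and $y=Kt/a$. Then

$$a\operatorname{Re}p=2K^2t^2/a\ge2K^2L,\qquad t\log(1+3y)\le3KL .$$

Since $y/(1+y)\ge1/(2a)$, (7.9) gives $g_*\ge e^{-(C_2+3K)L}-e^{-2K^2L}$.

*Rician noise.* Take

$$T=KL,\qquad x_0=\tfrac12\min(1,\sqrt{L/a}),\qquad y=L/t.$$

The definition of $L$ implies $t\le2aLx_0$. Hence

$$a\operatorname{Re}p\ge2a\tau x_0y-3ax_0^2\ge\tau-L\ge(K-1)L .$$

Also $t\log(1+3y)\le3L$ and $\operatorname{Re}p/|\zeta|\ge c/a$. Thus (7.9) gives $g_*\ge e^{-C_2L}-e^{-(K-1)L}$.

In both cases a large absolute $K$ yields $g_*\ge e^{-CL}$. Together with (7.8), this completes the proof. ∎

### 7.3. Proof of Theorem 4.3, part 1

If $\varepsilon_\infty\le\varepsilon$, then $\operatorname{eff}\ge1-\varepsilon$. The upper bound therefore follows from Corollary 4.2.

Conversely, suppose that the geometric mean of the efficiency is always at least $1-\varepsilon$. Let $\lambda_j$ be the eigenvalues of $\Delta$. Since $\mathbb E\operatorname{Tr}\Delta=0$,

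$$\mathbb E\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le12\varepsilon.$$

As $\lambda-\log(1+\lambda)\ge c\min(\lambda^2,|\lambda|)$, we get $\mathbb E|\Delta_{11}|\le C\sqrt\varepsilon$ throughout the class. To convert this into a mean square bound, we delete crowded directions.

Put $r=a^{-1/2}$, and let $B(v,r)$ denote a spherical cap. For the tensor with $\alpha_1=\alpha_2=a$ and any fixed SNR, write $1+\Delta_{11}(O)=h(Oe_3)$. By (7.1),

$$h(v)\ge c_1a\,\pi(B(v,2r)).$$

Call $u_i$ *crowded* if $\pi(B(u_i,r))>2/(c_1a)$. In that case $h>2$ on $B(u_i,r)$. The total weight of the crowded directions is therefore at most

$$Ca\int_{\{h>2\}}\pi(B(v,r))\,\sigma(dv)\le C\int_{\{h>2\}}h\,d\sigma\le C\|h-1\|_1\le C\sqrt\varepsilon.$$

Delete them and renormalize, obtaining a table $\pi'$. For small $\varepsilon_0$, its total variation distance from $\pi$ is at most $C\sqrt\varepsilon$. Since $f$ has mean one, $\pi'$ also satisfies $\mathbb E|\Delta_{11}|\le C\sqrt\varepsilon$ throughout the class.

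Every cap of radius $r/2$ has $\pi'$-mass at most $C/a$. For every tensor in the class, (7.1) gives $f(u)\le CE(v)$ whenever $v\in B(u,r/2)$. Averaging over $v$ yields $\int f(O^\top u)\,\pi'(du)\le C$.

Thus $\Delta_{11}$ is uniformly bounded for $\pi'$, and $d(\pi')^2\le C\sqrt\varepsilon$. Corollary 4.2 gives $N\ge c\,\mathcal N_a(\log(1/\varepsilon))$. ∎

### 7.4. Proof of Theorem 4.3, part 2

Now $\beta_2=1$. Let $\mathbf F=(f\chi_j\chi_k)_{j,k}$. This matrix is positive semidefinite and has integral $I$. By (7.3), used with $\beta_1$ in place of $a$,

$$\|\mathbf F\|+\|R_1\mathbf F\|+\beta_1^{-1/2}\|\nabla\mathbf F\|\le CE. \tag{7.10}$$

**Lower bound.** Take $\alpha_1=a$. With probability at least $1/2$, all $N$ rotated directions have $|x|>1/(2N)$. The integral of $\operatorname{Tr}(I+\Delta)$ over this event is at most

$$C\int_{|x|>1/(2N)}E\,d\sigma\le Ce^{-ca/N^2}.$$

At some orientation, therefore, $\operatorname{eff}\le Ce^{-ca/N^2}$. Efficiency at least $1/2$ forces $N\ge c\sqrt a$.

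**Upper bound.** Let $\sigma_\nu$ be the uniform probability on the great circle with normal $\nu$, and put $\Phi(\nu)=\int\mathbf F\,d\sigma_\nu$. Then $\int\Phi\,d\sigma=I$.

Let $\theta$ be the angle between $\nu$ and the fiber axis $e_1$. On the circle, $x=\sin\theta\sin s$, where $s$ is arc length from a crossing with the equator. Hence

$$\int(1+|X|)E\,d\sigma_\nu\le C/\sin\theta. \tag{7.11}$$

We differentiate $\Phi$ along two rotations.

- Rotation about $e_1$ moves $\nu$ at speed $\sin\theta$. It changes $\mathbf F$ at rate at most $CE$.
- Rotation about the axis through the crossings moves $\nu$ at unit speed in the perpendicular direction. It moves points of the circle at speed $|x|/\sin\theta$, so it changes $\mathbf F$ at rate at most $C|X|E/\sin\theta$.

By (7.10) and (7.11),

$$\|\Phi\|\le C/\sin\theta,\qquad\|\nabla\Phi\|\le C/\sin^2\theta .$$

Fix a small $\delta>0$. Let $\varrho(\nu)\in[0,1]$ vanish for $\sin\theta\le\delta$, equal one for $\sin\theta\ge2\delta$, and have Lipschitz constant $C/\delta$. Then $\varrho\Phi$ has Lipschitz constant $C/\delta^2$, and $\int\varrho\Phi\,d\sigma\succeq(1-C\delta)I$.

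Choose normals $\nu_1,\dots,\nu_k$ whose empirical measure is within Wasserstein distance $\delta^3$ of $\sigma$. The number $k$ depends only on $\delta$. Place $n=\lceil\sqrt a/\delta^2\rceil$ equally spaced directions on each of the $k$ circles, with equal weights.

Consider any rotation of this table. On a circle with $\sin\theta\ge\delta$, the discrete average of $\mathbf F$ differs from $\Phi$ by at most

$$\frac Cn\int\|\nabla\mathbf F\|\,d\sigma_\nu\le\frac{C\sqrt a}{n\delta}\le C\delta .$$

Since $\mathbf F\succeq0$, multiplying the contribution of each circle by $\varrho$ can only decrease the information. Therefore

$$I+\Delta(O)\succeq\frac1k\sum_{j=1}^k(\varrho\Phi)(O^\top\nu_j)-C\delta I\succeq(1-C\delta)I .$$

This holds for every orientation, every SNR and every tensor in $\mathcal D(a,0)$. Taking $\delta=c\varepsilon$ gives the required efficiency with $kn\le C_\varepsilon\sqrt a$ directions. ∎
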